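# Maximum Likelihood Estimation of a Bounded Unimodal Density on a Cube: Exact Rates, and the Failure in Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Summary

Consider the densities on a cube in $\mathbb R^d$, $d\ge2$, which have convex level sets and are bounded by a fixed constant exceeding the uniform density. We determine the order of the worst-case risk of the maximum likelihood estimate over this class. In both the Hellinger and the $L_1$ distance it is $n^{-2/7}$ for $d=2$, $n^{-1/4}(\log n)^{3/8}$ for $d=3$, and $n^{-1/(d+1)}$ for $d\ge4$. The estimate attains the minimax Hellinger rate if and only if $d\ne3$, and the minimax $L_1$ rate if and only if $d=2$. The proof also shows that the expected discrepancy of a uniform sample from a cube in $\mathbb R^3$, taken over all convex sets, has exact order $n^{-1/2}(\log n)^{3/4}$.

## 1. Unimodal Densities in Several Dimensions

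Call a nonnegative function $g$ on $\mathbb R^d$ *unimodal* if its level sets $\{g\ge y\}$, $y>0$, are closed and convex. Write $|A|$ for the volume of $A$, and $B$ for the closed unit ball. Fix a cube $\Omega$ and a constant $M>1/|\Omega|$. Let $\mathcal U$ be the class of unimodal densities which vanish off $\Omega$ and do not exceed $M$. No smoothness or positive lower bound is assumed, and the mode is unknown. After a change of scale we may take $\Omega=[-3,3]^d$.

We measure error by $\|f-g\|_1$ and by the Hellinger distance $h(f,g)=\|\sqrt f-\sqrt g\|_2$. Recall that $\|f-g\|_1\le2h(f,g)$. For either distance $\delta$, the *risk* of an estimate $g_n$, based on an independent sample $X_1,\dots,X_n$ from $f$, is
$$\sup_{f\in\mathcal U}\{E_f\,\delta(g_n,f)^2\}^{1/2}.$$
Its infimum over all estimates is the *minimax risk*.

The letters $c,C$ denote positive constants, which depend only on $d$ and $M$ unless the context says otherwise. The sign $\asymp$ means that a ratio lies between two such constants for all large $n$. Put
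$$\rho_n=\begin{cases}n^{-2/7},&d=2,\\ n^{-1/4}(\log n)^{3/8},&d=3,\\ n^{-1/(d+1)},&d\ge4.\end{cases}$$
For $d\ge3$ we also put
$$\beta=\frac{d-1}{d+1},\qquad \lambda(m)=\begin{cases}(\log m)^{3/4},&d=3,\\1,&d\ge4,\end{cases}\qquad D_n=n\rho_n^2=n^\beta\lambda(n).$$
Finally, let $\nu(\varphi)=\sum_{i\le n}\varphi(X_i)-nE\varphi(X_1)$. The suprema over compact convex sets that occur below are suprema of Borel functions over a Polish space, and so are universally measurable.

## 2. The Risk of the Maximum Likelihood Estimate

Let $L_n(g)=\sum_{i\le n}\log g(X_i)$, and let $\hat f_n$ be any measurable choice of a maximizer of $L_n$ on $\mathcal U$.

A maximizer exists. For $z\in[0,M]^n$, let $g_z$ have the level sets $\operatorname{conv}\{X_i:z_i\ge y\}$. Its integral is continuous in $z$, so we may maximize $\prod z_i$ subject to $\int g_z\le1$. A suitable convex combination of this $g_z$ with $M1_\Omega$ belongs to $\mathcal U$ and maximizes $L_n$.

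Crawford and Saunders [5, Section 3] took the unimodal densities on the line, bounded by $M$, as the chief application of their consistency theorem. We ask whether the method is also as accurate as any other. On an interval it is known to have the optimal rate $n^{-1/3}$, by the entropy theory of monotone functions (see [19]). In higher dimensions we shall prove that the risks have the following orders.

| | Maximum likelihood, either distance | Minimax, Hellinger | Minimax, $L_1$ |
|---|---|---|---|
| $d=2$ | $n^{-2/7}$ | $n^{-2/7}$ | $n^{-2/7}$ |
| $d=3$ | $n^{-1/4}(\log n)^{3/8}$ | between $n^{-1/4}$ and $n^{-1/4}(\log n)^{1/4}$ | $n^{-1/4}$ |
| $d\ge4$ | $n^{-1/(d+1)}$ | $n^{-1/(d+1)}$ | $n^{-2/(d+5)}$ |

Our main result is the first column. The other two are benchmarks, obtained in Section 6 from the standard minimax theorems. We do not close the gap in the middle entry, since its upper bound already settles the comparison. The exponent $2/7$ is familiar from the estimation of a single convex contour [15].

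For $d\ge3$ the entropy integral of $\mathcal U$ diverges. Birgé and Massart [2] showed that minimum contrast estimates may then be suboptimal. On the other hand, Carpenter, Diakonikolas, Sidiropoulos and Stewart [4], Kur, Dagan and Rakhlin [10], and Han [8] bounded the likelihood of log-concave densities by the discrepancy of convex sets. The last two papers obtained optimality up to logarithmic factors. Theorem 1 uses this reduction. Upper bounds for quasiconvex regression are given in [14].

In convex regression, Kur, Gao, Guntuboyina and Sen [11] used piecewise affine functions to show that least squares loses a power of $n$ in dimensions five and higher. The polytopes in Theorem 2 are adapted from their idea. For us the loss in dimension three is only logarithmic, so the argument cannot afford any spare logarithms. It rests on two matching lemmas, proved in Sections 4 and 5.

**Lemma 1.** *Let $d\ge3$ and $m>0$. Let $w:\mathbb R^d\to[0,1]$ be a Borel function which vanishes off $\Omega$ and satisfies $nE[w(X_1)1_A(X_1)]\le m|A|$ for all Borel sets $A$. Then, with constants depending only on $d$:*

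*(a) If $m\ge3$, then with probability at least $1-m^{-4}$ every convex $K\subset\Omega$ satisfies*
$$|\nu(w1_K)|\le C\{\lambda(m)(m|K|)^\beta+\log^5m\}.$$

*(b) Let $\Delta=\sup_K|\nu(w1_K)|$, taken over compact convex sets. Then $E\Delta\le Cm^\beta\lambda(m+3)$. If $m\ge3$, then also $E\Delta^2\le Cm^{2\beta}\lambda(m)^2$.*

**Lemma 2.** *Let $d\ge3$, and let $f$ be a density on $\Omega$ lying between two fixed positive constants. For a Poisson process $\Pi$ of intensity $nf$, put*
$$\tilde Z(A)=\sum_{x\in\Pi\cap A}\frac1{f(x)}-n|A|,\qquad A\subset\Omega .$$
*For large $n$ and each $r\in[1,2]$ there is a random compact convex set $K$ such that*
$$E[\tilde Z(K)-\tilde Z(rB)]\ge cD_n .$$
*It is determined by the points of $\Pi$ in the shell $\{x:||x|-r|<\rho_n/\log n\}$, and it agrees with $rB$ outside that shell.*

We begin with the upper bound, which does not require bounded support.

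**Theorem 1.** *Let $d\ge3$ and $n\ge3$, and let $f\le M$ be a unimodal density on $\mathbb R^d$. Put $s_k=2^{-k}M$ and $V_k=|\{f\ge s_k\}|$. If an estimate $g_n$ is a unimodal density with $g_n\le M$ and $L_n(g_n)\ge L_n(f)$, then*
$$E\,h^2(g_n,f)\le C\rho_n^2\sum_{k\ge1}k\,(s_kV_k)^\beta,$$
*where $C$ depends only on $d$.*

**Proof.** Write $g=g_n$ and $\bar g=(f+g)/2$. Concavity of the logarithm gives $L_n(\bar g)\ge L_n(f)$. Also
$$\int f\log(\bar g/f)\le-h^2(\bar g,f)\le-h^2(g,f)/16 .$$
Since $\nu$ annihilates constants, it follows that
$$nh^2(g,f)\le16\,\nu(\log(1+g/f)).$$

Let $S_k=\{s_k<f\le2s_k\}$ and $w_{k,y}=1_{S_k}(y+s_k)/(y+f)$, so that $0\le w_{k,y}\le1$. Where $f>0$,
$$\log(1+g/f)=\sum_{k\ge1}\int_0^M w_{k,y}\,1_{\{g\ge y\}}\,\frac{dy}{y+s_k}.$$
Terms with $V_k=0$ may be dropped. For the others, John's ellipsoid theorem gives an affine map which carries $\{f\ge s_k\}$ onto a subset of $\Omega$ of volume at least $c$. Lemma 1(b) applies to the transformed sample with $m=Cns_kV_k\le Cn$. It gives
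$$E\sup_K|\nu(w_{k,y}1_K)|\le CD_n(s_kV_k)^\beta. \tag{2.1}$$
As $\int_0^Mdy/(y+s_k)\le Ck$, the theorem follows. ∎

For the lower bound we choose a density whose contours are polytopes with many small faces. A convex set can be fitted closely to the noise only where its boundary is curved. The likelihood therefore gains by rounding off the faces, and this moves the estimate away from the truth.

Let $t>0$ be small and put $\ell=\sqrt t$. Let $u_1,\dots,u_N$ be a maximal $\ell$-separated subset of the unit sphere, so that $N\asymp t^{-(d-1)/2}$. Define
$$p(x)=\max_i\langle x,u_i\rangle,\qquad P=\{p\le1\}.$$
Then $(1-t/2)|x|\le p(x)\le|x|$.

Let $\Gamma_i$ be the set of $x$ for which $i$ is the first index attaining the maximum. These sets are disjoint convex cones. The directions in $\Gamma_i$ lie within $\ell$ of $u_i$. Its closure has at most $C$ facets, since only indices with $|u_j-u_i|\le2\ell$ can contribute one. Put
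$$\Phi(z)=z^\beta+z^{\beta/d}.$$

**Lemma 3.** *Let $F$ be $\emptyset$, $\Omega$, or $rP$ with $1\le r\le2$. Let $K\subset\Omega$ be compact and convex, and put $v=|K\triangle F|$. Then $1_K-1_F=\sum_j\pm1_{A_j}$ for at most $CN$ convex sets $A_j\subset\Omega$, and*
$$\sum_j|A_j|^\beta\le C\Phi(v/t).$$

**Proof.** First let $Q$ be any polytope with nonempty interior and at most $C$ facets, and put $z=|Q\setminus K|/|Q|$. We claim:

$(*)$ The function $1_{Q\setminus K}$ is a signed sum of at most $C$ indicators of convex subsets of $Q$, of total volume at most $Cz^{1/d}|Q|$.

By affine invariance assume $B\subset Q\subset dB$, and put $s=2dz^{1/d}$. If $s=0$ then $Q\subset K$. If $s\ge1$, use $Q$ and $Q\cap K$. Otherwise $(1-s)Q\subset K$. Indeed, a point $x\in(1-s)Q$ outside $K$ would place half of the ball $x+sB$ in $Q\setminus K$, and this half ball has volume greater than $z|Q|$. Split $Q\setminus(1-s)Q$ into disjoint convex sets $A$ by the cones over the facets, and use the differences $1_A-1_{A\cap K}$. This proves $(*)$.

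The case $F=\Omega$ follows from $(*)$, and the case $F=\emptyset$ is immediate. Let $F=rP$. If $0\notin K$, then $v\ge|B|/2$ and the two sets $K,F$ suffice. So assume $0\in K$.

The set $K\setminus F$ is the disjoint union of the $N$ convex sets $K\cap\Gamma_i\cap\{\langle x,u_i\rangle>r\}$. Their total volume is at most $v$.

To treat $F\setminus K$, put
$$Q_i(s)=\Gamma_i\cap\{r-s\le p\le r\},\qquad \sigma_i=\sup\{r-p(x):x\in\Gamma_i\cap F\setminus K\},$$
with $\sup\emptyset=0$. The set $Q_i(s)$ is convex and has volume at most $Cs\ell^{d-1}$.

If $\sigma_i\le12t$, apply $(*)$ to the closure of $Q_i(12t)$ and intersect the resulting sets with $\Gamma_i$. Since $\sum_i|Q_i(12t)|\le Ct$, Hölder's inequality bounds the total volume used for all such $i$ by $Cv^{1/d}t^{1-1/d}$.

If $\sigma_i>12t$, use the two sets $Q_i(\sigma_i)$ and $Q_i(\sigma_i)\cap K$. We must bound their volume. Because $0\in K$, there is a point $x\in\Gamma_i\setminus K$ with $p(x)=r-\sigma_i/2\ge1/2$. Take a closed half space $H$ which misses $K$ and has $x$ on its boundary. It is mapped into itself by dilations with factor at least one.

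At least half of the disc $\{x+z:z\perp x,\ |z|\le\ell\}$ lies in $H$. The points of this disc have norm at most
$$|x|+t\le p(x)+3t\le r-\sigma_i/4 .$$
Dilating the half disc by the factors in $[1,1+\sigma_i/8]$ therefore sweeps out a subset of $rB\cap H\subset F\setminus K$. Its volume is at least $c\sigma_i\ell^{d-1}$, and its directions lie within $C\ell$ of $u_i$. No point belongs to more than $C$ of these swept sets. Hence the sum of $|Q_i(\sigma_i)|$ over all such $i$ is at most $Cv$.

We have used at most $CN$ sets, of total volume at most $Ct\{v/t+(v/t)^{1/d}\}$. Hölder's inequality and the relation $N^{1-\beta}t^\beta\asymp1$ complete the proof. ∎

**Theorem 2.** *Let $d\ge3$. There are densities $f_n\in\mathcal U$, bounded away from zero and Lipschitz on $\Omega$ uniformly in $n$, such that*
$$\Pr\nolimits_{f_n}\{\|\hat f_n-f_n\|_1\ge c\rho_n\}\to1 .$$

**Proof.** Take $t=\tau\rho_n$, with a small constant $\tau$ to be chosen. Until that choice is made, $c$ and $C$ do not depend on $\tau$. Put $\kappa=M|\Omega|-1$, and on $\Omega$ let
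$$f(x)=f_n(x)=\gamma\,\{1+\kappa\min(1,(2-p(x))^+)\},$$
where $\gamma$ is the normalizing constant. Then $c\le\gamma\le1/|\Omega|$ and $f\in\mathcal U$. Every level set of $f$ is one of the sets $F$ of Lemma 3. For functions on $\Omega$ define
$$Z(\varphi)=\sum_{i\le n}\frac{\varphi(X_i)}{f(X_i)}-n\int\varphi .$$
Lemma 1 applies to $\gamma Z$, with $w=\gamma1_\Omega/f$ and $m=n$.

*Densities close to $f$ have small likelihood.* For $g\in\mathcal U$, the inequality $\log z\le z-1$ gives
$$L_n(g)-L_n(f)\le Z(g-f)=\int_0^MZ(1_{\{g\ge y\}}-1_{\{f\ge y\}})\,dy .$$
Let $v_y$ be the volume of the symmetric difference of the two level sets. On the event of Lemma 1(a), Lemma 3 bounds the integrand by $CD_n\Phi(v_y/t)+CN\log^5n$. Now $\Phi$ is concave, $\int v_y\,dy=\|g-f\|_1$, and $N=O(n^{\beta/2})$. Thus, with probability tending to one,
$$L_n(g)-L_n(f)\le CD_n\,\Phi(\|g-f\|_1/t)+o(D_n)\qquad\text{for all }g\in\mathcal U. \tag{2.2}$$

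*Some density has large likelihood.* Extend the sample to an infinite sequence, and let $\tilde n$ be an independent Poisson variable of mean $n$. Apply Lemma 2 to $\Pi=\{X_1,\dots,X_{\tilde n}\}$ at each radius $r_k=1+kt$, $1\le k\le1/t$. For large $n$ the shells are disjoint. The resulting sets $K_k$ are therefore nested, and the variables
$$\xi_k=\tilde Z(K_k)-\tilde Z(r_kB)$$
are independent.

We have $E\xi_k\ge cD_n$. Also $|\xi_k|\le2\sup_K|Z(1_K)|+C|\tilde n-n|$, so Lemma 1(b) gives $E\xi_k^2\le CD_n^2$. By Chebyshev's inequality, $t\sum_k\xi_k\ge cD_n$ with probability tending to one.

On $\Omega$ put
$$g_1=\gamma\Big(1+\kappa t\sum_k1_{K_k}\Big),\qquad g_0=\gamma\Big(1+\kappa t\sum_k1_{r_kB}\Big).$$
Both functions are uniformly within $Ct$ of $f$. The density $g=g_1/\int g_1$ is unimodal and is at most $(1+\kappa)/|\Omega|=M$, so it belongs to $\mathcal U$. The inequalities $z-z^2\le\log(1+z)\le z$, valid for small $z$, give
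$$L_n(g)-L_n(f)\ge Z(g_1-f)-Cnt^2 .$$

Extend $\tilde Z$ to functions by integration. Replacing $Z$ by $\tilde Z$ in the last display costs at most $Ct|\tilde n-n|$. Further, $\tilde Z(g_0-f)$ has mean zero and variance at most $Cnt^2$. Both quantities are $o_P(D_n)$, while $\tilde Z(g_1-g_0)=\gamma\kappa t\sum_k\xi_k$. Consequently
$$L_n(\hat f_n)-L_n(f)\ge(c-C\tau^2)D_n-o_P(D_n).$$

Fix $\tau$ so that $c-C\tau^2>0$. Comparison with (2.2) shows that $\Phi(\|\hat f_n-f\|_1/t)$ exceeds a positive constant with probability tending to one. Since $\Phi(z)\to0$ as $z\to0$, the theorem follows. ∎

**Theorem 3.** (Exact Rate of the Maximum Likelihood Estimate) *Let $d\ge2$ and $M>1/|\Omega|$. The risk of $\hat f_n$ over $\mathcal U$ is of order $\rho_n$, both in the Hellinger distance and in $L_1$. It is within a constant factor of the minimax Hellinger risk if and only if $d\ne3$. It is within a constant factor of the minimax $L_1$ risk if and only if $d=2$.*

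**Proof.** For the rate it suffices to bound the Hellinger risk above and the $L_1$ risk below. For $d\ge3$ these bounds are Theorem 1, with $V_k\le|\Omega|$, and Theorem 2.

For $d=2$ we use Theorem 1 of Wong and Shen [20]. Let $H$ be the Hellinger bracketing entropy of a class containing $f$. Their theorem implies that, for suitable absolute constants,
$$\int_0^{\sqrt2\epsilon}H(u/C)^{1/2}du\le c\sqrt n\,\epsilon^2\quad\Longrightarrow\quad \Pr\{h(\hat f_n,f)\ge\epsilon\}\le4e^{-cn\epsilon^2}.$$
By Lemma 6.1, $H(u)\le Cu^{-3/2}$. The condition therefore holds for every $\epsilon\ge Cn^{-2/7}$, and integration gives the upper bound. The lower bound for $d=2$, and all the comparisons with minimax risks, follow from Theorem 6.2. ∎

## 3. Application to Convex Discrepancy and to Log-Concave Densities

Dudley [7] showed that the discrepancy of a uniform sample over the convex subsets of a cube in $\mathbb R^3$ is at least of order $n^{-1/2}(\log n)^{1/2}$, apart from iterated logarithms. The entropy integral gives the upper bound $n^{-1/2}\log n$. We know of no earlier determination of the correct power of the logarithm.

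**Theorem 4.** *Let $F$ be the uniform distribution on a cube in $\mathbb R^3$, and let $F_n$ be the empirical measure of an independent sample of size $n$. Then*
$$E\sup_{K\ \mathrm{compact\ convex}}|F_n(K)-F(K)|\asymp n^{-1/2}(\log n)^{3/4}.$$

**Proof.** The upper bound is Lemma 1(b). For the lower bound use Lemma 2 with $f$ constant. Passing from $\tilde n$ points to $n$ points changes any count by at most $|\tilde n-n|$, and $E|\tilde n-n|\le\sqrt n=o(D_n)$. ∎

The exponent $3/4$ is the one found by Leighton and Shor [12] for matchings in the plane. Our proof follows the plan of Talagrand's treatment of their theorem [17, Chapter 4]: square summable approximation errors for the upper bound, and perturbations on many scales for the lower bound. The additional difficulty is that the second derivatives of a convex function are only measures, so that his ellipsoid theorem does not apply directly. Lemma 4.1 takes its place.

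Our second application concerns the maximum likelihood estimate $\tilde f_n$ over all log-concave densities on $\mathbb R^d$, which exists almost surely for $n>d$ (see [9]). The bounds of [9] for $d=3$ and of [10] for $d\ge4$ are $Eh^2\le Cn^{-2/(d+1)}\log n$.

**Corollary to Theorem 1.** *For $d\ge3$, $n>d$ and every log-concave density $f$,*
$$E\,h^2(\tilde f_n,f)\le Cn^{-2/(d+1)}\lambda(n),$$
*where $C$ depends only on $d$.*

**Proof.** If a log-concave density $g$ has maximum $H$, then dilation about its mode gives, for $u\ge1$,
$$|\{g\ge He^{-u}\}|\le u^d\,|\{g\ge H/e\}|\le eu^d/H. \tag{3.1}$$
Rescale so that $\max f=1$. By (3.1), $E\log^2f(X_1)\le C$, and the series in Theorem 1 is bounded for each fixed $M\ge1$. Summing (2.1), with $1_{S_k}$ in place of $w_{k,y}$, gives $E\sup_K|\nu(1_K)|\le CD_n$. Hence, outside an event of probability $C\rho_n^2$,
$$L_n(f)\ge-Cn\qquad\text{and}\qquad\sup_K|\nu(1_K)|\le n/4 .$$

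Suppose these inequalities hold and $H$ is large. By (3.1), the set $\{g\ge H^{-3}\}$ has volume at most $1/4$, so it contains at most $n/2$ observations. Thus $L_n(g)\le-n\log H<L_n(f)$. It follows that $\tilde f_n\le M$ for some $M$ depending only on $d$. Apply Theorem 1 to the estimate which equals $\tilde f_n$ on this event and $f$ elsewhere, and use $h^2\le2$ on the complement. ∎

## 4. Appendix, Approximation of Convex Sets

We use Bronshtein's theorem [3]: for $d\ge2$, the nonempty compact convex subsets of a fixed ball have a Hausdorff $\delta$-net with at most $\exp(C\delta^{-(d-1)/2})$ members.

Let $\mathcal K$ be the class of compact convex sets with $\frac14B\subset K\subset4dB$. In this section constants depend only on $d$.

**Lemma 4.1.** *For $d\ge3$ there are sets $\mathcal N_k\subset\mathcal K$, $k\ge1$, with $\log\#\mathcal N_k\le C2^{k(d-1)}$, such that the numbers*
$$e_k(K)=4^k\min_{K'\in\mathcal N_k}|K\triangle K'|$$
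*are at most $C$ for every $K\in\mathcal K$. If $d=3$, the sets may be chosen so that $\sum_ke_k(K)^2\le C$ for every $K\in\mathcal K$.*

**Proof.** The first assertion follows from Bronshtein's theorem. Let $d=3$, and let $\varphi_K$ be the Minkowski functional of $K$. Integration over cones gives
$$|K\triangle K'|=\tfrac13\int_{\partial[-1,1]^3}|\varphi_K^{-3}-\varphi_{K'}^{-3}|\le C\int_{\partial[-1,1]^3}|\varphi_K-\varphi_{K'}| .$$
We treat the six faces separately. It is enough to construct approximations in $L_1(S)$, $S=[-1,1]^2$, to convex functions $\varphi$ on $\mathbb R^2$ whose value at zero and Lipschitz constant are bounded by $C$. Each six-tuple of approximations can then be replaced by a nearest member of $\mathcal K$, which at most doubles the error.

*The coefficients.* Take an orthonormal tensor product basis of compactly supported $C^1$ wavelets with three vanishing moments [6]. In $L_1(S)$ we have
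$$\varphi=\varphi_*+\sum_{j\ge0}4^{-j}\sum_{\psi,l}c_{j\psi l}\,\psi(2^jx-l),\qquad c_{j\psi l}=16^j\int\varphi(x)\psi(2^jx-l)\,dx .$$
Here $\psi$ runs over three wavelets, and at most $C4^j$ terms of level $j$ meet $S$. The function $\varphi_*$ is a combination of at most $C$ scaling functions with bounded coefficients. Summing over the terms that meet $S$, put
$$a_j=\Big(4^{-j}\sum_{\psi,l}|c_{j\psi l}|^{3/4}\Big)^{4/3}.$$
We claim that
$$\sum_ja_j^2\le C. \tag{4.1}$$

Fix $\psi$. Because of the vanishing moments, $\psi=\partial_i^2\Psi$ for some coordinate $i$ and some compactly supported $C^1$ function $\Psi$ of integral zero. Therefore
$$c_{j\psi l}=4^j\int\Psi(2^jy-l)\,\mu(dy),$$
where $\mu$ is the restriction of $\partial_i^2\varphi$ to a fixed bounded set. Since $\varphi$ is convex and Lipschitz, $\mu$ is a positive measure of mass at most $C$.

Consider the operator $T$ with the $\ell_2$-valued kernel
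$$G(x,y)=\big(4^j\Psi(2^jy-\lfloor2^jx\rfloor)\big)_{j\ge0}.$$
It is bounded from $L_2$ to $L_2(\ell_2)$. This is the Bessel inequality for the dyadic dilates and translates of a compactly supported Lipschitz function of integral zero [13, Chapter 8].

The $j$th entry of $G$ vanishes unless $|x-y|\le C2^{-j}$, so $\|\nabla_yG(x,y)\|\le C|x-y|^{-3}$. By the Calderón–Zygmund theorem for Hilbert space valued kernels [16, Chapter I], these two properties imply
$$|\{x:\|T\mu(x)\|>s\}|\le C\mu(\mathbb R^2)/s .$$
(For a measure, mollify and use Fatou's lemma.) Hence $\|T\mu\|^{3/4}$ has bounded integral over any fixed bounded set $S'$. Minkowski's inequality gives
$$\Big(\sum_j\|(T\mu)_j\|_{L_{3/4}(S')}^2\Big)^{1/2}\le\big\|\,\|T\mu\|\,\big\|_{L_{3/4}(S')}\le C .$$
Taking $S'$ large enough and adding over the three wavelets, we obtain (4.1).

*The approximations.* Let $b_j$ be the least integer power of two which is at least $a_j+1/(j+1)$. Then $\sum b_j^2\le C$, and $b_j$ has at most $C(j+1)$ possible values.

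Fix $k$. Round each coefficient of level $j$ toward zero, to a multiple $z\tau_j$ of
$$\tau_j=b_j16^{j-k}.$$
Round the coefficients of $\varphi_*$ to multiples of $8^{-k}$.

The integers $z$ of level $j$ satisfy $\sum|z|^{3/4}\le R_j=4^j8^{k-j}$. In particular they vanish for $j>3k$. For any $s>0$, the number of possible integer vectors of level $j$ is at most
$$e^{sR_j}\Big(\sum_{z\in\mathbb Z}e^{-s|z|^{3/4}}\Big)^{C4^j}.$$
For $j\le k$ take $s=8^{j-k}$. The logarithm of this bound is then at most $C4^j(1+k-j)$. For $j>k$ take $s=(j-k)\log8$. The logarithm is then at most $C(j-k)4^k2^{k-j}$. These quantities have sum at most $C4^k$. The choices of $b_0,\dots,b_{3k}$ and of the rounded $\varphi_*$ contribute at most $C4^k$ more. So there are at most $\exp(C4^k)$ approximations.

The $L_1$ error at level $j$ is at most $C16^{-j}\sum\min(|c_{j\psi l}|,\tau_j)$. Bound the minimum by $\tau_j$ if $j\le k$, and by $|c_{j\psi l}|^{3/4}\tau_j^{1/4}$ if $j>k$. In both cases the error is at most $C4^{-k}b_j2^{-|j-k|}$. The total error, multiplied by $4^k$, is thus at most
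$$C\Big(2^{-k}+\sum_jb_j2^{-|j-k|}\Big).$$
By Young's inequality, the squares of these numbers have bounded sum over $k$. ∎

**Proof of Lemma 1.** Write $\nu_w(A)=\nu(w1_A)$ and $v_0=(\log^5m)/m$. For (a) it suffices to treat sets with $|K|\ge v_0$. A smaller convex set $K$ lies in a convex $K'\subset\Omega$ of volume $v_0$, and then $|\nu_w(K)|\le|\nu_w(K')|+mv_0$.

By John's theorem, the closure of $K$ lies between $T(B)$ and $T(dB)$ for some affine map $T$. The coefficients of $T$ are bounded. Since $|K|\ge1/m$, the inverse of its linear part has norm at most $Cm$. After rounding the coefficients to multiples of $c/m$, we may assume that
$$T(\tfrac12B)\subset K\subset T(2dB),$$
with $T$ in a fixed family of at most $m^C$ maps.

Fix such a $T$, and put $m'=m|\det T|$. Then $m'\asymp m|K|\ge\log^5m$. Let $k_0$ be the least integer with $2^{k_0(d-1)}\ge\log m$. Choose $k_1\ge k_0$ with $2^{k_1(d+1)}\asymp m'$.

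Take a Hausdorff $4^{-k_1-1}$-net of the convex bodies between $\frac12B$ and $2dB$, and dilate its members by $1\pm4^{-k_1}$. In this way $T^{-1}K$ is enclosed between two members of $\mathcal K$ whose volumes differ by at most $C4^{-k_1}$. The number of such members is at most $\exp(C2^{k_1(d-1)})$. Add them all to $\mathcal N_{k_1}$. Since $w\ge0$, it now suffices, at the cost of
$$Cm'4^{-k_1}\le C(m')^\beta,$$
to bound $|\nu_w(TA)|$ for $A\in\mathcal N_{k_1}$.

By Bernstein's inequality, for fixed sets $A,A'$,
$$|\nu_w(TA)-\nu_w(TA')|\le C\{(m'|A\triangle A'|\,x)^{1/2}+x\}$$
with probability at least $1-2e^{-x}$. Take $x=C_12^{k(d-1)}$ for all pairs in $\mathcal N_k\times\mathcal N_{k-1}$, $k_0<k\le k_1$. Do the same, with $k=k_0$, for all pairs in $\mathcal N_{k_0}\times\{\emptyset\}$. If $C_1$ is large, these inequalities hold simultaneously, for all $T$, with probability at least $1-m^{-4}$.

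Join $A\in\mathcal N_{k_1}$ to the empty set through its nearest approximations in the $\mathcal N_k$. With $e_k=e_k(A)$, we obtain
$$|\nu_w(TA)|\le C\sqrt{m'\log m}+C\sqrt{m'}\sum_{k_0<k\le k_1}2^{k(d-3)/2}(e_k+e_{k-1})^{1/2}+C2^{k_1(d-1)} .$$
For $d\ge4$ each term is at most $C(m')^\beta$. For the first term this uses $\beta\ge3/5$ and $m'\ge c\log^5m$. For $d=3$, Hölder's inequality and Lemma 4.1 give
$$\sum_{k\le k_1}e_k^{1/2}\le k_1^{3/4}\Big(\sum_ke_k^2\Big)^{1/4}\le C(\log m)^{3/4}.$$
This proves (a).

For (b), put $W=\sum w(X_i)$, so that $\Delta\le W+EW$. If $m<3$, then $E\Delta\le Cm\le Cm^\beta$. If $m\ge3$, then $EW^4\le Cm^4$. By the Cauchy–Schwarz inequality, the exceptional event in (a) contributes at most $C$ to $E\Delta^2$. Both bounds follow. ∎

## 5. Appendix, Fitting a Convex Set to the Noise

**Proof of Lemma 2.** Suppose first that $d\ge4$. The ball $rB$ has at least $cn^\beta$ disjoint caps of volume $1/n$. Their depth is $O(\rho_n^2)$, so they lie in the shell. Remove every cap which contains no point of $\Pi$. The set remains convex, each removal increases $\tilde Z$ by one, and each cap is empty with probability at least $c$. This proves the lemma for $d\ge4$.

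Now let $d=3$. We shall perturb the upper hemisphere, which is the graph of $\varphi_0(x)=(r^2-|x|^2)^{1/2}$, over the square $S=[0,\frac12]^2$. Note that $D^2\varphi_0\le-\frac12I$.

Use the lengths $\ell_j=4^{-j}$ which lie in $[n^{-1/5},n^{-1/6}]$, in decreasing order. Their number is $J\asymp\log n$. Put $a=a_0J^{-1/2}$, with a small constant $a_0$.

Fix a smooth function $b$, $0\le b\le1$, supported in the open unit square and equal to one on the concentric square of side $1/2$. For a square $Q$ of side $\ell_j$ with lower left corner $x_Q$, put
$$b_Q(x)=a\ell_j^2\,b((x-x_Q)/\ell_j),$$
and let $Q'$ be the concentric square of side $\ell_j/2$.

Start with $\varphi=\varphi_0$. At stage $j$, partition $S$ into squares of side $\ell_j$. Call $Q$ *active* if the current function satisfies $\|D^2(\varphi-\varphi_0)\|\le1/4$ throughout $Q$, in the Frobenius norm. For each active $Q$, inspect the region
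$$R_Q=\{(x,z):x\in Q',\ |z-\varphi(x)|<a\ell_j^2/2\}.$$
Add $b_Q$ to $\varphi$ if $\tilde Z(R_Q)\ge0$, and subtract it otherwise. After the last stage, let $K$ be the set between the lower hemisphere and the graph of $\varphi$.

*Convexity.* By induction, $\|D^2(\varphi-\varphi_0)\|\le1/4+Ca\le1/2$ at every stage, for large $n$. Thus $\varphi$ is concave and $K$ is convex. All changes and inspections take place within $Cn^{-1/3}$ of the sphere, and hence inside the shell.

*At least half of the squares are active.* Let $H_i$ be the Hessian of the function added at stage $i$. It is bounded by $Ca$, has Lipschitz constant at most $Ca/\ell_i$, and has integral zero over each square of stage $i$. Therefore
$$\Big|\int\langle H_i,H_{i'}\rangle\Big|\le Ca^24^{-|i-i'|},\qquad\text{so that}\qquad\int\Big\|\sum_{i<j}H_i\Big\|^2\le CJa^2=Ca_0^2 .$$
The oscillation of $\sum_{i<j}H_i$ on a square of stage $j$ is at most $Ca$. For large $n$, its norm thus exceeds $1/8$ throughout every inactive square. If $a_0$ is small enough, the inactive squares cover at most half of $S$, whatever signs have been chosen.

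*The gain.* The stages after $j$ move the graph by at most $a\ell_j^2/15$ in all. Hence $R_Q$ lies wholly inside $K$ if $\tilde Z(R_Q)\ge0$, and wholly outside $K$ otherwise. For the same reason it is disjoint from every region inspected later.

The construction has finitely many possible histories, and the occurrence of each depends only on the points in its own inspected regions. Given the history up to any stage, the points outside those regions therefore form a Poisson process with the original intensity. In particular, the uninspected part of $K$ contributes zero to $E\tilde Z(K)$. Since also $E\tilde Z(rB)=0$,
$$E[\tilde Z(K)-\tilde Z(rB)]=E\sum_{Q\ \mathrm{active}}\tilde Z(R_Q)^+ ,$$
where the sum runs over all stages.

Given the past, $\tilde Z(R_Q)$ has mean zero and variance of order $n|R_Q|=na\ell_j^4/4\ge1$. Its fourth moment is at most $C(n|R_Q|)^2$. By Hölder's inequality, its positive part has mean at least $c\sqrt{na}\,\ell_j^2$. There are at least $c\ell_j^{-2}$ active squares at each of the $J$ stages. The expected gain is therefore at least
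$$cJ\sqrt{na}\ge c\sqrt n\,(\log n)^{3/4}.\qquad∎$$

## 6. Appendix, On the Minimax Risks

**Lemma 6.1.** *Let $d\ge2$, and let $\mathcal Q$ be the class of unimodal functions $q\le1$ which vanish off $\Omega$. For $\epsilon\le1/2$, the $L_1(\Omega)$ entropy of $\mathcal Q$ is at most $C\epsilon^{-(d+1)/2}$. Its $L_2(\Omega)$ bracketing entropy is at most $C\epsilon^{-3/2}$ if $d=2$, and at most $C\epsilon^{-2}\log(1/\epsilon)$ if $d=3$.*

Taking $q=g/M$ and $q=\sqrt{g/M}$, we obtain the same bounds for $\mathcal U$ in the $L_1$ and Hellinger distances respectively.

**Proof.** Let $\epsilon=2^{-J}$ and $\delta_j=2^j\epsilon^2$. For $1\le j\le J$ and each multiple $y$ of $2^{-j}$ in $(0,1]$, record a closed convex set $K_{j,y}$, possibly empty, with
$$\{q\ge y\}\subset K_{j,y}\subset\{q\ge y\}+\delta_jB .$$
By Bronshtein's theorem this can be done so that the logarithm of the number of records is at most
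$$C\sum_{j\le J}2^j\delta_j^{-(d-1)/2}.$$
For $d=2$ and $d=3$ this has the order asserted for $L_2$.

Let $\bar q(x)$ be the least recorded $y$ for which $x\notin K_{j,y}$ for some $j$, or one if there is none. Then $\bar q\ge q$, and $\bar q$ has convex level sets. It depends only on the record.

Put $\eta=2\sqrt d\,\epsilon^2$. For each signed coordinate vector $e$, define
$$\omega_e(x)=\sup\{b>0:\bar q(x+se)\le\bar q(x)-b\ \text{ for all }s\ge\eta/b\},$$
with $\sup\emptyset=0$. We claim that
$$\bar q-q\le2\epsilon+2\max_e\omega_e. \tag{6.1}$$

Suppose $b=(\bar q(x)-q(x))/2>\epsilon$. Choose $j\le J$ with $2^{-j}<b\le2^{1-j}$, and a multiple $y$ of $2^{-j}$ with $q(x)<y<\bar q(x)-b$. The set $\{q\ge y\}$ is nonempty, since $x\in K_{j,y}$. Separate $x$ from it by a hyperplane. Some $e$ has inner product at least $d^{-1/2}$ with the outward unit normal. Thus $x+se\notin K_{j,y}$ for all $s\ge\sqrt d\,\delta_j$. Since $\sqrt d\,\delta_j\le\eta/b$, we get $\omega_e(x)\ge b$. This proves (6.1).

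It remains to show that $\int_\Omega\omega_e^2\le C\eta$. Parametrize a line in the direction $e$ by arc length, and let $u,\omega$ be the restrictions of $\bar q,\omega_e$ to it. The step function $u$ has a maximum at some point $x_0$. For $x<x_0$ we have $\omega(x)\le\min(1,\eta/(x_0-x))$, so this half line contributes at most $2\eta$ to $\int\omega^2$.

On the other half line $u$ is nonincreasing. Put $G_y=\{x>x_0:0<u(x)-y<\omega(x)\}$. Then
$$\int_{x_0}^\infty\omega^2=2\int_0^1\int_{G_y}(u(x)-y)\,dx\,dy .$$
Let $x\in G_y$ and $b=u(x)-y$. The set $G_y\cap[x,\infty)$ has length at most $\eta/b$, and $u-y\le b$ on it. Letting $x$ decrease to $\inf G_y$, we see that the inner integral is at most $\eta$. So each line contributes at most $4\eta$. By Fubini's theorem, (6.1) gives brackets of $L_2(\Omega)$ width at most $C\epsilon$.

For the $L_1$ bound, keep only the records with $j=J$. The logarithm of their number is at most $C\epsilon^{-(d+1)/2}$, and
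$$\int_\Omega(\bar q-q)\le\epsilon|\Omega|+\epsilon\sum_y|K_{J,y}\setminus\{q\ge y\}|\le C\epsilon.\qquad∎$$

**Theorem 6.2.** *Let $d\ge2$. The minimax $L_1$ risk over $\mathcal U$ is of order $n^{-2/(d+5)}$. The minimax Hellinger risk is at least $c\max(n^{-2/(d+5)},n^{-1/(d+1)})$. For $d=3$ it is at most $Cn^{-1/4}(\log n)^{1/4}$.*

**Proof.** If a class has an $L_1$ $\epsilon$-net with at most $e^H$ members, $H\ge1$, then Yatracos' estimate [21] has $L_1$ risk at most $C(\epsilon+\sqrt{H/n})$. If it has a Hellinger $\epsilon$-net with at most $e^{n\epsilon^2}$ members, $n\epsilon^2\ge1$, then the estimate of Le Cam and Birgé [1] has Hellinger risk at most $C\epsilon$. Together with Lemma 6.1, these results give the upper bounds.

For the lower bounds, take an integer $m\ge1$ and a small $s\le1/m$. On each ball $(1+k/m)B$, $1\le k\le m$, choose of order $s^{-(d-1)/2}$ disjoint caps of depth $s$, and arrange them in pairs. Form $K_k$ by removing one cap from each pair. With $\kappa=M|\Omega|-1$, the density on $\Omega$ proportional to
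$$1+\frac\kappa m\sum_k1_{K_k}$$
belongs to $\mathcal U$. Its normalizing constant does not depend on the choices.

We obtain a hypercube of densities, of dimension of order $ms^{-(d-1)/2}$, whose coordinates act on disjoint sets. Neighbouring vertices are at squared Hellinger distance of order $m^{-2}s^{(d+1)/2}$, and at $L_1$ distance of order $m^{-1}s^{(d+1)/2}$.

Suppose the first of these distances is at most $C/n$. Assouad's lemma [18, Section 2.7] then bounds the largest expected loss of any estimate from below by a constant times the dimension times the loss between neighbours. This gives $cs/m$ for $h^2$, and $cs$ for $L_1$. Take first $m=1$ and $s=n^{-2/(d+1)}$, and then $s=n^{-2/(d+5)}$ and $m=\lfloor1/s\rfloor$. ∎
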